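\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of Fixed-time Distributed Optimization in Discrete Time: Tight Round Complexity for Continuous Messages and Polyak--\L ojasiewicz Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-time convergent flows solve distributed optimization problems within a time that does not depend on the initial condition. This paper determines how much of that speed an iterative algorithm can have. We consider all deterministic protocols in which each agent broadcasts $k$ real numbers per round. The numbers have infinite precision and must depend continuously on the agent's private objective, but they may depend on earlier messages in any way. The objectives are $L$-smooth on $\R^d$. Their sum satisfies the Polyak--\L ojasiewicz (PL) inequality with constant $L/\kappa$, $\kappa\ge2$, and has a unique minimizer within distance $R$ of the starting point. For $k\ge d$ and $R/\epsilon$ at least a constant multiple of $\kappa$, we prove that on every connected graph of diameter $D\ge1$ the optimal worst-case number of rounds for accuracy $\epsilon$ is
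\[
\Theta\Big(D+\min\Big\{D\kappa,\ \frac{d}{\log(k+1)}\Big\}\log\frac R\epsilon\Big),
\]
with absolute constants. The lower bound holds for all $k\ge1$. In particular, no such protocol with a fixed message length has a worst-case number of rounds independent of $R$. This remains true for convex local objectives with a strongly convex sum. The proof combines a topological adversary with PL functions that hide $\Omega(\kappa)$ sequential decisions at every length scale, in a dimension linear in $\kappa$.
\end{abstract}

\noindent\textbf{Keywords:} Distributed optimization; Fixed-time stability; Communication complexity; Polyak--\L ojasiewicz inequality

\section{Introduction}
In distributed optimization, $N$ agents that communicate over a graph seek a solution of
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\ F(x)=\sum_{i=1}^Nf_i(x),
\end{equation}
where only agent $i$ knows $f_i$. When communication is the bottleneck, the speed of an algorithm is measured by its number of communication rounds.

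Fixed-time stability \cite{Pol} suggests that very large speedups are possible. Garg and Baranwal \cite{GB} design a distributed flow for \eqref{eq:prob} whose settling-time bound does not involve the initial condition. Apart from a boundedness condition along trajectories, they require only that the team objective $F$ be strongly convex or satisfy the Polyak--\L ojasiewicz (PL) inequality with a unique minimizer. Time in a differential equation can be rescaled at will, so the value of such a guarantee depends on what survives discretization. Garg and Panagou \cite[Section VI]{GP} pose this as an open question. Following \cite{PEB}, the papers \cite{GB,BBGH} aim at a \emph{consistent} discretization, which reaches a prescribed neighborhood of the minimizer in a number of iterations independent of the initial condition.

The known lower bounds do not settle the question. The bounds of order $\sqrt\kappa\log(1/\epsilon)$ for strongly convex problems \cite{AS,SBBLM} restrict the iterates to certain linear spans. So does the bound of Bai, Liu and Luo \cite{BLL} for decentralized PL problems, which is linear in $\kappa$ and builds on the gradient-oracle bound of Yue, Fang and Lin \cite{YFL}. The hard instances in these works have a dimension that is infinite or grows with the accuracy. Arjevani and Shamir \cite{AS} ask for multi-round bounds free of structural assumptions. Bounds on the number of bits \cite{TL,AKZ} do not apply to agents that exchange real numbers. The classical arguments for real-valued messages \cite{Abe,LT}, and the impossibility of finite-time averaging in \cite{OT}, differentiate the update maps. Fixed-time algorithms are non-differentiable by design.

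This paper treats real-valued messages under a continuity requirement alone. Some requirement is needed, because one real number can encode an entire function. The model is a distributed version of the adaptive continuous measurements of Krieg, Novak and Ullrich \cite{KNU}. They found that such measurements are exponentially more powerful than linear ones, so the answer cannot be guessed by counting dimensions. Our contributions are as follows.
\begin{itemize}
\item We determine the optimal worst-case number of rounds of deterministic continuous protocols for smooth PL team objectives with a unique minimizer (Theorem~\ref{thm:main}). The formula in the abstract is tight up to absolute constants on every connected graph and in every dimension, provided that $k\ge d$, $\kappa\ge2$ and $R/\epsilon\ge C\kappa$.
\item The formula locates the threshold for acceleration in this range. If $d\ge D\kappa\log(k+1)$, gradient descent over a spanning tree is optimal up to a constant, whatever nonlinearities and local computations are allowed. If $d$ is much smaller, a faster protocol exists, and its rate does not depend on $\kappa$.
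\item With a fixed message length, the worst-case number of rounds grows like $\log R$ even for convex local objectives with a well-conditioned sum (Theorem~\ref{thm:fixed}). Thus no discretization in this model is consistent uniformly over the problem class.
\end{itemize}

The lower bound adapts pointer jumping on a tree \cite{KNTZ}. The usual information-theoretic step is replaced by a covering argument of Lusternik--Schnirelmann type, of the kind used to find large fibers of continuous maps in \cite{Gro,Kar,BB}. The main construction is a family of PL functions that realizes the tree with the optimal condition number and the optimal dimension at once. Its first layer is a gated chain in the spirit of \cite{CDHS,YFL}. Its second layer reuses that chain as a workspace, which is what makes the dimension optimal.

\medskip
\noindent\textbf{A note on notation}: The symbol $\|\cdot\|$ is the Euclidean or the operator norm, $[M]=\{1,\dots,M\}$, and logarithms are natural. The letters $c,C$ in estimates denote positive absolute constants that may change between occurrences. We fix a nondecreasing $C^\infty$ function $\beta:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

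\section{Problem Formulation and Preliminaries}
\subsection{Problem statement}
Let $\mathcal F_L$ be the set of $C^\infty$ functions $f:\R^d\to\R$ with $\|\nabla^2f\|\le L$ everywhere. It carries the topology of uniform convergence, on compact sets, of the function and each of its derivatives.

\begin{Assumption}\label{ass:graph}
The communication graph $\mathcal G$ is fixed, undirected and connected, with diameter $D\ge1$.
\end{Assumption}

\begin{Assumption}\label{ass:PL}
The functions $f_1,\dots,f_N$ and $F$ belong to $\mathcal F_L$. The function $F$ has a unique minimizer $x^*$, with $\|x^*\|\le R$, and
\[
\tfrac12\|\nabla F(x)\|^2\ge\mu\,(F(x)-F(x^*))\qquad\text{for all }x\in\R^d.
\]
\end{Assumption}

We write $\kappa=L/\mu$. The origin serves as the common initial condition, so $R$ bounds the initial error.

\begin{Definition}[\textbf{Continuous protocol}]\label{def:prot}
In round $t=1,\dots,T$, agent $i$ broadcasts to its neighbors a message
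\[
m_i(t)=\mathsf m_{i,t}\big(f_i,\mathcal H_i(t-1)\big)\in\R^k.
\]
The history $\mathcal H_i(t)$ lists the messages that $i$ has sent and received up to round $t$, with their senders. For each fixed history $\mathcal H$, the map $\mathsf m_{i,t}(\cdot,\mathcal H)$ is continuous on $\mathcal F_L$. After round $T$, agent $i$ outputs a point $\hat x_i$, which is an arbitrary function of $f_i$ and $\mathcal H_i(T)$. All maps are deterministic and may depend on $\mathcal G,d,L,\mu,R$ and the target accuracy.
\end{Definition}

\begin{Remark}\label{rem:cover}
No regularity in the history is required. Suppose that in each round an agent extracts some numbers continuously from its objective, and then updates its state by any rule. Appending these numbers to its broadcast gives a continuous protocol. The explicit Euler discretization of the flow in \cite{GB}, including its discontinuous sign terms, is therefore covered with $k=O(d)$. So are proximal steps of size less than $1/L$, and any number of local steps of a continuous iteration. Methods that exchange Hessians are covered with $k=O(d^2)$.
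\end{Remark}

\begin{Problem}
Find the least number $T^*$ of rounds in which a continuous protocol achieves $\max_i\|\hat x_i-x^*\|\le\epsilon$ for all objectives satisfying Assumption~\ref{ass:PL}.
\end{Problem}

\subsection{Preliminaries}
We use three standard facts.

\begin{Lemma}[\cite{KNS}]\label{lem:PL}
Under Assumption~\ref{ass:PL}, $F(x)-F(x^*)\ge\frac\mu2\|x-x^*\|^2$. Moreover, the step $x\mapsto x-\nabla F(x)/L$ multiplies $F(x)-F(x^*)$ by at most $1-1/\kappa$.
\end{Lemma}

\begin{Lemma}[Poincar\'e--Miranda, see \cite{Kul}]\label{lem:PM}
Let $g:[0,b]^n\to\R^n$ be continuous. Suppose that for each $j$, $g_j(p)<0$ when $p_j=0$ and $g_j(p)>0$ when $p_j=b$. Then $g$ has a zero.
\end{Lemma}

\begin{Lemma}\label{lem:cubes}
For every $\eta>0$, the space $\R^n$ is covered by congruent closed cubes of side at most $\eta$ that are colored with $n+1$ colors, such that the distances between cubes of the same color have a positive lower bound.
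\end{Lemma}
\begin{proof}
For $j=0,\dots,n$, take the points all of whose coordinates are at distance at least $\frac1{2(n+1)}$ from $\mathbb Z+\frac j{n+1}$. They form separated cubes, which receive color $j$. Each coordinate of a point excludes at most one color, so every point is covered. Now rescale.
\end{proof}

\section{Main results}\label{sec:main}
We first give two protocols, one for each term of the minimum in the formula. We then show that a continuous protocol needs $D$ rounds for each level of a tree of pointers shared between two distant agents. Finally, we encode such a tree in the objectives, so that the minimizer reveals the leaf to which the pointers lead. Assumption~\ref{ass:graph} holds throughout, and $0<\epsilon<R$.

\subsection{Two protocols}
\begin{Lemma}[\textbf{Gradient descent}]\label{lem:GD}
If $k\ge d$, then $T^*\le2D\lceil\kappa\log(\kappa R^2/\epsilon^2)\rceil$.
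\end{Lemma}
\begin{proof}
Fix a rooted spanning tree of depth at most $D$. The gradients at the current iterate are summed toward the root in $D$ rounds. The next iterate is distributed in $D$ more rounds. Since $F(0)-F(x^*)\le LR^2/2$, the claim follows from Lemma~\ref{lem:PL}.
\end{proof}

The second protocol applies the recovery method of \cite{KNU} to a table of function values.

\begin{Lemma}[\textbf{Tabulation}]\label{lem:table}
For every $k\ge1$,
\[
T^*\le D+1+\Big\lceil\frac{d\,\log(6\sqrt\kappa R/\epsilon)}{\log(k+1)}\Big\rceil .
\]
\end{Lemma}
\begin{proof}
The ball of radius $R$ has an $\epsilon/(2\sqrt\kappa)$-net with $n\le(5\sqrt\kappa R/\epsilon)^d$ points. Let $\xi_i\in\R^n$ list the values of $f_i$ on the net. Cover $\R^n$ as in Lemma~\ref{lem:cubes} with $\eta=\mu\epsilon^2/(8N)$, and number the cubes by integers.

Agent $i$ maintains a set of colors whose cubes cover $\xi_i$, starting with all colors. It splits the set into $k+1$ groups as evenly as possible. For each of the first $k$ groups, it broadcasts the distance from $\xi_i$ to the union of that group's cubes, or $1$ if the group is empty. It keeps the first group at distance zero, or the last group if there is none. The current set is a function of the history, so these messages are continuous as required.

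One color remains after $\lceil\log(n+1)/\log(k+1)\rceil$ rounds. On the closed union of its cubes, the cube number is a continuous function. It extends continuously to $\R^n$ by Tietze's theorem, and the agent broadcasts its value at $\xi_i$. For $D$ more rounds, every agent broadcasts an integer that encodes all pairs of an agent and its cube number that it knows. These last messages depend only on the history.

Every agent now knows $F$ on the net to within $\mu\epsilon^2/8$, and outputs a net point $\hat x$ with the smallest estimate. Some net point has a gap of at most $\frac L2\cdot\frac{\epsilon^2}{4\kappa}=\mu\epsilon^2/8$. Hence $F(\hat x)-F(x^*)\le3\mu\epsilon^2/8$, and Lemma~\ref{lem:PL} gives $\|\hat x-x^*\|\le\epsilon$.
\end{proof}

This protocol uses exponential local work and very high precision. Its purpose is to show that the lower bound below cannot be improved.

\subsection{A topological adversary}
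Let $\mathcal Q=[0,M+1]^{\mathcal I}$, where $\mathcal I$ is finite and $M\ge2$ is an integer. A \emph{test map} for $I\subseteq\mathcal I$ is a continuous map $g:\mathcal Q\to\R^I$ such that, for all $v\in I$, $g_v(p)<0$ when $p_v=0$ and $g_v(p)>0$ when $p_v=M+1$. A compact set $S\subseteq\mathcal Q$ \emph{spans} $I$ if every test map for $I$ has a zero in $S$. For $I=\emptyset$ this means $S\ne\emptyset$. This is the notion of an essential family from dimension theory.

By Lemma~\ref{lem:PM}, $\mathcal Q$ spans $\mathcal I$. Appending the component $p_v-q$ to a test map shows that
\begin{equation}\label{eq:slice}
S\text{ spans }I,\ \ v\in I,\ \ q\in[M]\quad\Longrightarrow\quad S\cap\{p_v=q\}\text{ spans }I\setminus\{v\}.
\end{equation}
In particular, a set that spans $I$ spans every subset of $I$.

\begin{Lemma}[\textbf{One message}]\label{lem:fiber}
Let $S$ span the disjoint union $I_0\cup\dots\cup I_k$, and let $\mathsf m:S\to\R^k$ be continuous. Then some fiber of $\mathsf m$ spans some $I_j$.
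\end{Lemma}
\begin{proof}
Suppose not. For each $y\in\mathsf m(S)$ and each $j$, choose a test map $g^{y,j}$ for $I_j$ that has no zero on $\mathsf m^{-1}(y)$. Its zero set in $S$ is compact. Hence $y$ has an open neighborhood $O_y$ such that none of $g^{y,0},\dots,g^{y,k}$ vanishes on $\mathsf m^{-1}(O_y)$. Apply Lemma~\ref{lem:cubes} in $\R^k$, with cubes so small that each one meeting the compact set $\mathsf m(S)$ lies in some $O_y$.

Fix a color $j$. The nonempty preimages $S_1,\dots,S_r$ of its cubes are disjoint compact sets, and $S_l\subseteq\mathsf m^{-1}(O_{y_l})$ for some $y_l$. Take a continuous partition of unity $\varphi_1,\dots,\varphi_r$ on $\mathcal Q$ with $\varphi_l=1$ on $S_l$. Then $g^j=\sum_l\varphi_lg^{y_l,j}$ is a test map for $I_j$ with no zero on any $S_l$. If $r=0$, let $g^j$ be any test map for $I_j$. The test map $(g^0,\dots,g^k)$ has no zero on $S$, a contradiction.
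\end{proof}

\begin{Remark}
Krieg, Novak and Ullrich recover a vector in $\R^m$ to any accuracy from $\lceil\log_2m\rceil+1$ adaptive continuous measurements, and ask for a lower bound \cite{KNU}. If $2^n\le m$, then $n$ applications of Lemma~\ref{lem:fiber} with $k=1$ leave a set of indistinguishable vectors that spans one coordinate. By \eqref{eq:slice} its diameter is at least $M-1$, and $M$ is arbitrary. So at least $\lfloor\log_2m\rfloor+1$ measurements are needed.
\end{Remark}

From now on, agents $1$ and $2$ are at distance $D$, and
\[
M=(k+1)^{2D}.
\]
Consider the tree whose nodes are the words $v$ over $[M]$ of length $|v|\le H$. Agent $1$ owns the internal nodes of odd length, and agent $2$ owns those of even length. An \emph{assignment} gives each internal node a pointer $p_v\in[0,M+1]$. It \emph{selects} a leaf if $p_v=q$ for every step $v\to vq$ on the path from the root to that leaf. In that case the nodes on this path are called \emph{true}, and all other nodes \emph{false}.

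Give the step $v\to vq$ the weight $\pi_v(q)=\max\{0,1-|p_v-q|\}$. Let $\alpha_i(v)$ be the product of the weights of the steps that lie on the path to $v$ and leave a node of agent $i$. Put $s_v=3-2\alpha_1(v)-2\alpha_2(v)$. If a leaf is selected, the first step off the true path has weight zero. Therefore
\begin{equation}\label{eq:sign}
s_v=-1\ \text{ for true }v,\qquad s_v\ge1\ \text{ for false }v.
\end{equation}

Call a list $\lambda=(\pi_v(q),s_v)$ \emph{admissible} if $\pi_v(q)\ge0$, $\sum_q\pi_v(q)\le1$ and $|s_v|\le3$. The list of an assignment is admissible and equals $\lambda_1+\lambda_2$. Here $\lambda_i$ consists of the weights at the nodes of agent $i$, zero weights elsewhere, and the numbers $\frac32-2\alpha_i(v)$. Each $\lambda_i$ is admissible and is a continuous function of the pointers of agent $i$ alone. Given $C^\infty$ functions $F[\lambda]$ that depend affinely on $\lambda$, define
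\begin{equation}\label{eq:split}
f_i=F[\lambda_i]-\tfrac12F[0]\quad(i=1,2),\qquad f_i=0\quad(i>2).
\end{equation}
Then $\sum_if_i=F[\lambda]$.

\begin{Lemma}[\textbf{Round elimination}]\label{lem:adv}
Suppose that the functions \eqref{eq:split} lie in $\mathcal F_L$ for all assignments. For every continuous protocol with $T<HD$ rounds, there are two assignments that select different leaves and give some agent the same output.
\end{Lemma}
\begin{proof}
Extend the protocol by zero messages after round $T$. By induction on $t$, the message $m_i(t)$ of an agent $i>2$ is determined by the messages of agent $1$ up to round $t-1$ and those of agent $2$ up to round $t-\operatorname{dist}(i,2)$. The neighbors of agent $1$ are at distance at least $D-1$ from agent $2$. Thus
\begin{equation}\label{eq:delay}
\mathcal H_1(t)\text{ is determined by }m_1(1),\dots,m_1(t)\text{ and }m_2(1),\dots,m_2(t-D+1).
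\end{equation}
The same holds with the two agents exchanged.

We proceed in phases. Agent $1$ is the speaker in odd phases and agent $2$ in even phases. After phase $j$ we have a node $v$ of length $j$ and compact sets $S_1,S_2$ of pointer vectors of the two agents, with the following properties.
\begin{enumerate}
\item On $S_1\times S_2$, the pointers lead from the root to $v$.
\item Each $S_i$ spans the set of nodes of agent $i$ in the subtree rooted at $v$.
\item On $S_1\times S_2$, the messages of the speaker of phase $j$ are constant up to round $jD$. Those of the other agent are constant up to round $(j-1)D$.
\end{enumerate}
For $j=0$, take the root and the full cubes.

Let $i$ be the speaker of phase $j+1$. This agent does not own $v$, so its nodes in the subtree are partitioned among the subtrees of the $M$ children of $v$. We fix its messages up to round $(j+1)D$ one at a time. At most $2D$ of them are not yet fixed. By \eqref{eq:delay} and property 3, the history preceding the next such message is constant. That message is therefore a continuous function on $S_i$.

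Initially all children of $v$ are candidates. For each message, divide the candidates into $k+1$ equal groups. By Lemma~\ref{lem:fiber}, we can replace $S_i$ by a fiber that spans the nodes of agent $i$ in the subtrees of one group, and keep that group. Since $M=(k+1)^{2D}$, some candidate $vq$ survives the phase. Intersect the other agent's set with $\{p_v=q\}$. By \eqref{eq:slice}, properties 1--3 now hold for $vq$.

After $H-1$ phases, the children of $v$ are leaves, and the messages of the owner of $v$ are constant up to round $(H-1)D$. By \eqref{eq:slice}, the owner's set contains a point with $p_v=1$ and a point with $p_v=2$. Combine each with one fixed point of the other agent's set. Since $T-D+1\le(H-1)D$, \eqref{eq:delay} and induction on $t$ show that the other agent has the same history up to round $T$ in both cases. It also has the same objective, and hence the same output.
\end{proof}

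\subsection{Objectives that encode a tree}
The first family spends one length scale on each level of the tree. Nested instances of this kind were used for bit complexity in \cite{CC,AKZ}.

\begin{Lemma}[\textbf{Convex objectives}]\label{lem:convex}
There is an absolute constant $\eta\in(0,1/6]$ such that the following holds for all $d,H\ge1$, with $\vartheta=\eta M^{-1/d}/3$. There are $C^\infty$ functions $F[\lambda]$ on $\R^d$, affine in $\lambda$, with $F[0]=\frac12\|x\|^2$ and $\|\nabla^2F[\lambda]-I\|\le1/6$ for admissible $\lambda$. If a leaf is selected, the minimizer lies in the unit ball and depends only on that leaf. Different leaves give minimizers more than $2\vartheta^H$ apart.
\end{Lemma}
\begin{proof}
Let $\phi_e(x)=\ip ex\,\beta(2-2\|x\|)$. This function is linear for $\|x\|\le1/2$ and zero for $\|x\|\ge1$. Choose $\eta$ so that $\|\nabla^2\phi_e\|\le1/6$ whenever $\|e\|\le\eta$. By comparison of volumes, the ball of radius $\eta$ contains points $e_1,\dots,e_M$ at mutual distance at least $3\vartheta$. Put $x_\emptyset=0$ and $x_{vq}=x_v+\vartheta^{|v|}e_q$, and let
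\[
F[\lambda](x)=\tfrac12\|x\|^2-\sum_{|v|<H}\vartheta^{2|v|}\sum_q\pi_v(q)\,\phi_{e_q}\Big(\frac{x-x_v}{\vartheta^{|v|}}\Big).
\]
Associate with $v$ the closed ball of radius $\vartheta^{|v|}$ about $x_v$. The balls of its children are disjoint and lie in the interior of the region where the term of $v$ is affine. So at every point at most one node contributes a nonzero Hessian, which gives the Hessian bound.

If the leaf $u$ is selected, only its ancestors contribute at $x_u$, and their gradients sum to $-x_u$. Hence $x_u$ is the minimizer. Different leaves have disjoint balls, and all these balls lie in the unit ball.
\end{proof}

The second family fits $h$ levels of the tree into each length scale.

\begin{Lemma}[\textbf{PL objectives}]\label{lem:hard}
There are absolute constants $C_*\ge1$ and $\theta\in(0,1)$ with the following property. Let $n,J\ge1$ be integers, $h=n^2$, $H=hJ$ and $d\ge C_*h\log M$. There are $C^\infty$ functions $F[\lambda]$ on $\R^d$, affine in $\lambda$, with $\|\nabla^2F[\lambda]\|\le1$ for admissible $\lambda$. If a leaf is selected, $F[\lambda]$ satisfies the PL inequality with constant $1/(C_*h)$. Its minimizer is unique, lies in the unit ball and depends only on that leaf. Different leaves give minimizers more than $2\theta^J$ apart.
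\end{Lemma}

\noindent The proof is in Appendix~\ref{app}.

\subsection{The round complexity}
\begin{Theorem}[\textbf{Optimal number of rounds}]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds. Let $\mathcal G$ satisfy Assumption~\ref{ass:graph}, and let $d,k\ge1$, $\kappa\ge2$ and $R/\epsilon\ge C\kappa$. Put
\[
\mathcal T=D+\min\Big\{D\kappa,\ \frac d{\log(k+1)}\Big\}\log\frac R\epsilon .
\]
Then $T^*\ge c\,\mathcal T$. If $k\ge d$, or if $d\le D\kappa\log(k+1)$, then also $T^*\le C\,\mathcal T$.
\end{Theorem}
\begin{proof}
Since $\kappa\le R/\epsilon$, the upper bound follows from Lemmas~\ref{lem:GD} and~\ref{lem:table}.

Consider a correct protocol with $T$ rounds. Let $f_1=\frac L2\|x\pm Re\|^2$ for a unit vector $e$, and let all other objectives be zero. Agent $2$ cannot distinguish the two signs in fewer than $D$ rounds. Hence $T\ge D$.

Next take the family of Lemma~\ref{lem:convex} with $H=\lfloor\log(R/\epsilon)/\log(1/\vartheta)\rfloor$, provided $H\ge1$. Replace $F[\lambda](x)$ by $\frac67LR^2F[\lambda](x/R)$. The functions \eqref{eq:split} are then convex and lie in $\mathcal F_L$. The Hessian of their sum lies between $\frac57LI$ and $LI$, so Assumption~\ref{ass:PL} holds whenever a leaf is selected. Different leaves give minimizers more than $2R\vartheta^H\ge2\epsilon$ apart, so one output cannot serve for two leaves. Lemma~\ref{lem:adv} gives $T\ge HD$. Together with $T\ge D$ and $\log(1/\vartheta)=\log(3/\eta)+2D\log(k+1)/d$, this yields
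\begin{equation}\label{eq:convexLB}
T\ge c\Big(D+\min\Big\{D,\ \frac d{\log(k+1)}\Big\}\log\frac R\epsilon\Big).
\end{equation}

Let $\Lambda=\min\{\kappa,\ d/(D\log(k+1))\}$, so that $\mathcal T=D+D\Lambda\log(R/\epsilon)$. If $\Lambda<2C_*$, the minimum in \eqref{eq:convexLB} is at least $D\Lambda/(2C_*)$, and the proof is complete.

Otherwise let $n=\lfloor\sqrt{\Lambda/(2C_*)}\rfloor$ and $h=n^2$. Then
\[
h\ge\frac\Lambda{8C_*},\qquad 2C_*h\le\kappa,\qquad C_*h\log M\le d.
\]
Let $J=\lfloor\log(R/\epsilon)/\log(1/\theta)\rfloor$, which is at least $1$ when $C\ge1/\theta$. Take the family of Lemma~\ref{lem:hard}, rescaled to $\frac12LR^2F[\lambda](x/R)$. The functions \eqref{eq:split} and their sum lie in $\mathcal F_L$. When a leaf is selected, the PL constant is $L/(2C_*h)\ge\mu$. Different leaves again give minimizers more than $2\epsilon$ apart. Lemma~\ref{lem:adv} gives $T\ge hJD\ge cD\Lambda\log(R/\epsilon)$, which with $T\ge D$ proves the lower bound.
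\end{proof}

\section{Discretization of fixed-time flows}
The settling-time bound in \cite{GB} is expressed through the gains, the graph and the constant $\mu$. It does not involve the distance to the minimizer. Its discrete counterpart would be a number of rounds that serves for all $R$. No such number exists, even in the convex setting.

\begin{Theorem}[\textbf{No uniformly consistent discretization}]\label{thm:fixed}
Let Assumption~\ref{ass:graph} hold, and let $d,k\ge1$ and $0<\epsilon<R$. Suppose that a continuous protocol with $T$ rounds has accuracy $\epsilon$ for all convex $f_i\in\mathcal F_L$ with $\frac L2I\preceq\nabla^2F\preceq LI$ and $\|x^*\|\le R$. Then \eqref{eq:convexLB} holds. In particular, if $T$ and $\epsilon$ are fixed and $R$ is sufficiently large, then
\[
k+1\ge(R/\epsilon)^{cd/T}.
\]
\end{Theorem}
\begin{proof}
The derivation of \eqref{eq:convexLB} used only such objectives, and only the inequality $\epsilon<R$. Once $cD\log(R/\epsilon)>T$, the minimum in \eqref{eq:convexLB} must be its second entry. Solving for $k$ gives the last claim.
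\end{proof}

In this proof the message maps are evaluated only at convex functions. Theorem~\ref{thm:fixed} therefore also covers protocols defined only for convex objectives, such as those with exact local proximal steps of any size. The polynomial growth of $k$ in $R$ is also sufficient for a bounded number of rounds, by Lemma~\ref{lem:table}.

\begin{Remark}
Theorem~\ref{thm:fixed} concerns the worst case over a class, and its hard instance depends on $R$. For the explicit Euler scheme, a single instance already fails, as is known for fixed-time systems \cite{Lev}. Take $f_i(x)=x^2/(2N)$ on $\R$, equal initial states and exact gradient estimates. The scheme of \cite{GB} with step $\eta$ then reduces to
\[
x^+=x-\eta x\big(1+|x|^{l_1-1}+|x|^{l_2-1}\big),\qquad l_1>1>l_2>0.
\]
It satisfies $|x^+|\ge2|x|$ once $\eta|x|^{l_1-1}\ge3$. So the step-size threshold in \cite[Theorem 2]{GB} has to depend on the initial condition. Theorem~\ref{thm:fixed} shows that no other scheme within Definition~\ref{def:prot} removes the dependence uniformly over the class.
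\end{Remark}

\begin{Remark}
Determinism cannot be dropped. One randomized continuous measurement locates a vector to any accuracy with high probability \cite[Remark 5]{KNU}. Using it in the proof of Lemma~\ref{lem:table} gives a randomized protocol with $D+1$ rounds.
\end{Remark}

\section{Conclusions}
We determined, up to absolute constants, the worst-case number of rounds that deterministic continuous protocols need to minimize a smooth PL sum with a unique minimizer. The result holds for $\kappa\ge2$, high accuracy and messages that hold at least one vector. In high dimension, nonlinear and non-Lipschitz updates gain at most a constant factor over gradient descent. In low dimension, continuous messages can remove the condition number from the rate. For a fixed message length, the logarithmic dependence on the initial error remains in every dimension. Two cases are left open: the exact dependence on $d$ and $\kappa$ when the local objectives are convex, and matching bounds when $k<d$ and $d>D\kappa\log(k+1)$.

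\appendix
\section{Proof of Lemma~\ref{lem:hard}}\label{app}
The function has three layers. A chain of registers follows $n$ pointers. Each of its registers stores the whole word read so far, so the chain already takes dimension $O(n^2\log M)$. The second layer runs the same chain $n$ times and saves each result. It follows $n^2$ pointers in the same order of dimension. The third layer repeats this at $J$ length scales.

All functions below are affine in $\lambda$ by inspection. Upper bounds on values and derivatives hold for every admissible $\lambda$. Statements about true and false nodes refer to an assignment that selects a leaf. We often use the standard inequality
\begin{equation}\label{eq:landau}
\|\nabla g\|^2\le2Kg\qquad\text{if $g\ge0$ and $\|\nabla^2g\|\le K$ everywhere.}
\end{equation}

\subsection{Registers}
A \emph{register} with alphabet $\Sigma$ is a Euclidean space of dimension at most $C\log|\Sigma|$, with unit vectors $e_\sigma$, $\sigma\in\Sigma$, whose pairwise inner products are at most $1/40$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

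Fix a $C^\infty$ function $\psi:\R\to[0,\Psi]$ with $0\le\psi'\le10$, such that $\psi'=10$ on $[-1,11]$ and $\psi'$ has compact support. Here $\Psi$ is an absolute constant. Define
\[
\ell_\sigma(y)=4\ip{e_\sigma}y-3\|y\|,\quad b_\sigma=\beta(\ell_\sigma-1),\quad a_\sigma=\beta(\ell_\sigma-2),\quad\psi_\sigma(y)=\psi(\ip{e_\sigma}y).
\]
For $y\ne0$ we have $\nabla\ell_\sigma=4e_\sigma-3y/\|y\|$, and so
\begin{equation}\label{eq:ell}
1\le\|\nabla\ell_\sigma\|\le7,\qquad\ip{\nabla\ell_\sigma}y=\ell_\sigma(y)\le\ip{e_\sigma}y.
\end{equation}
The cones $\{\ell_\sigma>0\}$ are disjoint, because $\|e_\sigma+e_{\sigma'}\|\le3/2$. Thus the gates $a_\sigma,b_\sigma$ of different symbols have disjoint supports. The sums $\bar a=\sum a_\sigma$ and $\bar b=\sum b_\sigma$ satisfy $0\le\bar a\le\bar b\le1$. The functions $a_\sigma,b_\sigma,\psi_\sigma$ are $C^\infty$, and their first two derivatives are bounded by $C$. On the ball
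\[
B_\sigma=\{y:\|y-10e_\sigma\|\le1\}
\]
we have $\ell_\sigma\ge3$, $a_\sigma=b_\sigma=1$ and $\nabla\psi_\sigma=10e_\sigma$.

The next lemma says that forces of the right sign, however large, create no critical point outside the correct ball.

\begin{Lemma}\label{lem:reg}
Fix $\tau\in\Sigma$ and $t,t'\ge0$.
\begin{enumerate}
\item[(i)] If $\sigma\ne\tau$, $\ell_\sigma(y)\ge1$ and $\nu\in[0,10]$, then $\|y-\nu e_\tau+t\nabla\ell_\sigma(y)+t'e_\sigma\|\ge1/2$.
\item[(ii)] If $y\notin B_\tau$, then $\|y-\nabla\psi_\tau(y)-t\nabla a_\tau(y)\|\ge1/2$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $g$ be the vector in question.

(i) If $\ip y{e_\tau}<0$, then \eqref{eq:ell} gives $\ip gy\ge\|y\|^2$ and $\|y\|\ge1$. Otherwise put $\xi=y-\nu e_\tau$. Then $\ip{\nabla\ell_\sigma}\xi\ge1-4\nu/40\ge0$ and $\ip{e_\sigma}\xi\ge3/4$. Hence $\ip g\xi\ge\|\xi\|^2$ and $\|\xi\|\ge3/4$.

(ii) If $\ip y{e_\tau}<-1$, then $\nabla a_\tau(y)=0$ and $\ip g{e_\tau}<-1$. Otherwise put $\xi=y-10e_\tau$, so that $g=\xi+(10-\psi')e_\tau-t\nabla a_\tau$. The middle term is nonzero only if $\ip{e_\tau}\xi>1$. The last term is nonzero only if $2<\ell_\tau<3$, and then $\ip{\nabla\ell_\tau}\xi\le3-10<0$. Hence $\ip g\xi\ge\|\xi\|^2$, and $\|\xi\|>1$.
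\end{proof}

\subsection{Following $n$ pointers}
An \emph{$h$-module} consists of a Euclidean space, a positive definite quadratic form $Q$ with $\nabla^2Q\preceq I$, and two families of $C^\infty$ functions. The \emph{outputs} $o_\sigma$, $\sigma\in[M]^h$, take values in $[0,1]$, have disjoint supports and do not depend on $\lambda$. The functions $W_v$ are indexed by the nodes with $|v|\le H-h$. We require the following.
\begin{enumerate}
\item[(M1)] $|W_v|\le Ch$, $\|\nabla^2W_v\|\le C$ and $\|\nabla^2o_\sigma\|\le C/h$.
\item[(M2)] If $\tau\in[M]^h$, the node $v\tau$ is true and $o_\tau(w)<1$, then
\[
\Big\|\nabla\Big(Q+W_v+\sum_\sigma\gamma_\sigma o_\sigma\Big)(w)\Big\|\ge\frac12\qquad\text{for all constants }|\gamma_\sigma|\le\Psi h.
\]
\end{enumerate}
By \eqref{eq:landau}, (M1) also gives $\|\nabla W_v\|\le C\sqrt h$ and $\|\nabla o_\sigma\|\le C/\sqrt h$. We construct only two modules, so all constants remain absolute.

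\begin{Lemma}\label{lem:chain}
There is an $n$-module of dimension at most $Cn^2\log M$ with $Q(w)=\frac12\|w\|^2$.
\end{Lemma}
\begin{proof}
Let $y_j$ lie in a register with alphabet $[M]^j$, for $j=1,\dots,n$. The Euclidean variable is $w=(r_1y_1,\dots,r_ny_n)$, where $r_j^2=\max\{1,n2^{j-n}\}$. Thus $r_n^2=n$, $r_{j+1}^2\le2r_j^2$ and $\sum r_j^2\le3n$. With the convention $a_\emptyset(y_0)=1$, put $o_\sigma=a_\sigma(y_n)$ and
\[
W_v=\sum_{j=1}^nr_j^2\Big[2\Psi\sum_{|\sigma|=j}s_{v\sigma}a_\sigma(y_j)-\sum_{|\sigma|=j-1}a_\sigma(y_{j-1})\sum_q\pi_{v\sigma}(q)\psi_{\sigma q}(y_j)\Big].
\]
Each bracket and its first two derivatives in $y$ are bounded by $C$. Each register occurs in at most two brackets. This gives (M1).

For (M2), let $\tau^j$ be the prefix of $\tau$ of length $j$. Take the first $j$ with $a_{\tau^j}(y_j)<1$. Then $y_j\notin B_{\tau^j}$. In the preceding register the true gate equals $1$ and the others vanish. So the gradient in $y_j$, divided by $r_j^2$, is
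\[
y_j-\nabla\psi_{\tau^j}(y_j)+\sum_{|\sigma|=j}(2\Psi s_{v\sigma}+t_\sigma)\nabla a_\sigma(y_j),\qquad|t_\sigma|\le2\Psi.
\]
The numbers $t_\sigma$ come from the next bracket, or from $\gamma_\sigma$ if $j=n$. By \eqref{eq:sign}, the coefficient of $\nabla a_\sigma$ is nonpositive for $\sigma=\tau^j$ and nonnegative otherwise. Apply Lemma~\ref{lem:reg}(i) if $\ell_\sigma(y_j)\ge1$ for some $\sigma\ne\tau^j$, and Lemma~\ref{lem:reg}(ii) otherwise. The gradient in $w$ has norm at least $r_j/2\ge1/2$.
\end{proof}

\subsection{Saving the output of a module}
Take an $h$-module with $|W_v|\le C_0h$, and a new register with alphabet $[M]^h$. Define
\begin{equation}\label{eq:U}
U_v(y,w)=(1-\bar a)W_v(w)-h(1-\bar b)\sum_\sigma o_\sigma(w)\psi_\sigma+h\sum_\sigma s_{v\sigma}\big(b_\sigma\psi_\sigma+C_0a_\sigma\big),
\end{equation}
where the gates and $\psi_\sigma$ are evaluated at $y$. The output of the module pushes $y$ toward the correct symbol. The gate $b$ then takes over the pushing, and only afterwards does the gate $a$ switch the module off.

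\begin{Lemma}\label{lem:write}
\begin{enumerate}
\item[(a)] The function $U_v$ and its first two derivatives in $y$ are bounded by $Ch$. Also,
\[
\|\nabla_wU_v\|\le C\sqrt h\,(1-\bar a),\qquad\|\nabla_w^2U_v\|\le C(1-\bar a),\qquad\|\nabla_y\nabla_wU_v\|\le C\sqrt h.
\]
\item[(b)] Let $v\tau$ be true, and let $\ell_\sigma(y)\ge2$ for some $\sigma\ne\tau$. Then $\|hy+\phi\nabla_yU_v+t\nabla a_\sigma\|\ge h/2$ for all $\phi\in[0,1]$ and $t\ge0$.
\item[(c)] Let $v\tau$ be true, $y\notin B_\tau$, and $\ell_\sigma(y)<2$ for all $\sigma\ne\tau$. Then either $\bar a(y)=0$ and $\|\nabla Q+\nabla_wU_v\|\ge1/2$, or $\|hy+\nabla_yU_v-t\nabla a_\tau\|\ge h/2$ for all $t\ge0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Part (a) follows from (M1), the disjointness of supports and $1-\bar b\le1-\bar a$.

In (b) we have $b_\sigma(y)=1$ and $\nabla b_\sigma(y)=0$. Hence
\[
\nabla_yU_v=hs_{v\sigma}\nabla\psi_\sigma+(hC_0s_{v\sigma}-W_v)\nabla a_\sigma.
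\]
Since $s_{v\sigma}\ge1$, Lemma~\ref{lem:reg}(i) applies with $\nu=0$.

In (c), suppose first that $\ell_\tau(y)<2$ and $o_\tau(w)<1$. Then $\bar a(y)=0$, and (M2) with $\gamma_\sigma=-h(1-\bar b)\psi_\sigma$ gives the first alternative.

In the remaining case, either $o_\tau(w)=1$, or $1-\bar b$ and its gradient vanish at $y$. Either way, $\nabla_yU_v$ is unchanged if $\sum_\sigma o_\sigma\psi_\sigma$ is replaced by $\psi_\tau$ in \eqref{eq:U}. If $\ell_\sigma(y)\in[1,2)$ for some $\sigma\ne\tau$, then all gates $a$ vanish near $y$, and
\[
\nabla_yU_v/h=-(1-b_\sigma)\nabla\psi_\tau+(\psi_\tau+s_{v\sigma}\psi_\sigma)\nabla b_\sigma+s_{v\sigma}b_\sigma\nabla\psi_\sigma.
\]
Lemma~\ref{lem:reg}(i) gives the second alternative. Otherwise all false gates vanish near $y$. Since $s_{v\tau}=-1$, we get $\nabla_yU_v/h=-\nabla\psi_\tau-(C_0+W_v/h)\nabla a_\tau$, and Lemma~\ref{lem:reg}(ii) gives the second alternative.
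\end{proof}

\subsection{Following $n^2$ pointers in the same workspace}
\begin{Lemma}\label{lem:square}
There is an $n^2$-module $(Q',W',o')$ of dimension at most $Cn^2\log M$ with $\nabla^2Q'\succeq I/n$. Moreover, for all $\phi\in[0,1]$ and $|\gamma_\omega|\le\Psi n^2$, at every point,
\begin{equation}\label{eq:M3}
Q'\le Cn^2\Big(1+\Big\|\nabla\Big(Q'+\phi W'_v+\sum_\omega\gamma_\omega o'_\omega\Big)\Big\|^2\Big).
\end{equation}
\end{Lemma}
\begin{proof}
Form $U_v$ from the module of Lemma~\ref{lem:chain}, and let $|U_v|\le C_1n$. Add registers $y_1,\dots,y_n$, each with alphabet $\Sigma=[M]^n$. The Euclidean variable is $(ny_1,\dots,ny_n,w)$, and
\[
Q'=\frac n2\sum_j\|y_j\|^2+\frac12\|w\|^2.
\]
For $\omega\in\Sigma^j$ put $\Phi_\omega=\prod_{i\le j}a_{\omega_i}(y_i)$. Let $o'_\omega=\Phi_\omega$ for $\omega\in\Sigma^n$, and
\[
W'_v=\sum_{j=0}^n\sum_{\omega\in\Sigma^j}\Phi_\omega Z_\omega,\qquad
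Z_\omega=\begin{cases}C_1n\,s_{v\omega}+U_{v\omega}(y_{j+1},w),&j<n,\\ \Psi n^2s_{v\omega},&j=n.\end{cases}
\]

\emph{Proof of (M1).} Fix $\omega\in\Sigma^j$, and write $A_i=a_{\omega_i}(y_i)$ and $\delta=\sum_{i\le j}(1-A_i)$. Inequality \eqref{eq:landau} gives $\|\nabla A_i\|^2\le C(1-A_i)$. A product of all but two of the $A_i$ is at most $e^{2-\delta}$. By Cauchy--Schwarz, the off-diagonal part of $\nabla_y^2\Phi_\omega$ has norm at most $C\delta e^{2-\delta}\le C$. The diagonal blocks are also bounded by $C$. Hence $\|\nabla_y^2\Phi_\omega\|\le C$, and then $\|\nabla_y\Phi_\omega\|\le C$ by \eqref{eq:landau}.

Near any point, each register has at most one gate $a_\sigma$ that is not identically zero. So locally $W'_v=\sum_{j=0}^nA_1\cdots A_jZ_j$, with $A_i=\bar a(y_i)$. For $j<n$, the function $Z_j$ and its first two derivatives in $y$ are bounded by $Cn$. The constant $Z_n$ is bounded by $Cn^2$. Thus $|W'_v|$ and $\|\nabla_y^2W'_v\|$ are at most $Cn^2$.

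For derivatives in $w$, combine Lemma~\ref{lem:write}(a) with the telescoping bound
\[
\sum_{j=i}^{n-1}A_{i+1}\cdots A_j(1-A_{j+1})\le1\qquad(0\le i\le n).
\]
This gives $\|\nabla_wW'_v\|\le C\sqrt n$, $\|\nabla_w^2W'_v\|\le C$, and $\|\nabla_{y_i}\nabla_wW'_v\|\le C\sqrt n$ for each $i$. The whole mixed block therefore has norm at most $Cn$. Passing to the Euclidean variable divides each derivative in $y$ by $n$, and (M1) follows.

\emph{Proof of (M2).} Let $v\tau$ be true, with $\tau=(\tau_1,\dots,\tau_n)\in\Sigma^n$. Absorb $\gamma_\omega$ into $Z_\omega$. By \eqref{eq:sign}, $Z_\omega\le0$ if $\omega$ is a prefix of $\tau$, and $Z_\omega\ge0$ otherwise.

Suppose first that $\ell_\sigma(y_j)\ge2$ for some $j$ and some $\sigma\ne\tau_j$. Take the first such $j$. Among the words of length $j-1$, only the true prefix $\omega$ can have a nonzero weight $\phi=\Phi_\omega$. A longer word contributes to the gradient in $y_j$ only if its $j$th symbol is $\sigma$, and such a word is false. That gradient is therefore $ny_j+\phi\nabla_yU_{v\omega}+t\nabla a_\sigma$ with $t\ge0$. By Lemma~\ref{lem:write}(b), its norm is at least $n/2$.

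Otherwise only prefixes of $\tau$ contribute near the point. Since $o'_\tau<1$, there is a first $j$ with $a_{\tau_j}(y_j)<1$, and $y_j\notin B_{\tau_j}$. Prefixes shorter than $j-1$ do not involve $y_j$, and their gradient in $w$ vanishes by Lemma~\ref{lem:write}(a). The prefix of length $j-1$ has weight $1$. The longer prefixes sum to $-t\,a_{\tau_j}(y_j)$, where $t\ge0$ does not depend on $y_j$. Their gradient in $w$ vanishes if $\bar a(y_j)=0$. By Lemma~\ref{lem:write}(c), either the gradient in $w$ has norm at least $1/2$, or the gradient in $y_j$ has norm at least $n/2$.

In all cases the Euclidean gradient has norm at least $1/2$.

\emph{Proof of \eqref{eq:M3}.} Let $g=(g_1,\dots,g_n,g_w)$ be the Euclidean gradient in \eqref{eq:M3}. The bound on $\nabla_wW'_v$ gives $\|w\|\le\|g_w\|+C\sqrt n$. Next, $g_j=y_j+\xi+t\nabla\ell_\sigma(y_j)$ for some $\sigma$. Here $\xi$ collects the derivatives of the functions $\psi$ in \eqref{eq:U}, so $\|\xi\|\le40$. The real number $t$ is zero unless $1\le\ell_\sigma(y_j)\le3$. In that case \eqref{eq:ell} shows that the component of $y_j$ along $\nabla\ell_\sigma$ has length at most $3$. Hence $\|y_j\|\le\|g_j\|+43$, whatever the value of $t$. Summing gives $Q'\le n\|g\|^2+Cn^2$.
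\end{proof}

\subsection{Repeating at every scale}
Let $h=n^2$ and $\Sigma=[M]^h$. From now on $(Q,W,o)$ denotes the module of Lemma~\ref{lem:square}, with Euclidean variable $w$. Form $U_v$ from it by \eqref{eq:U}, calling the new register $z$. For $\rho\ge12$ put
\[
P_v(z,w)=\beta(\rho+1-\|z\|)\,\frac{U_v(z,\sqrt h\,w)}h .
\]
By Lemma~\ref{lem:write}(a), $P_v$ and its first two derivatives are bounded by an absolute constant $C_2$ that does not depend on $\rho$. Set $\rho=C_2+12$ and $\theta=1/(2\rho+2)$. Then the following hold.
\begin{enumerate}
\item[(P1)] $P_v=0$ for $\|z\|\ge\rho+1$. For $z\in B_\sigma$, $P_v$ equals $10s_{v\sigma}\ip{e_\sigma}z$ plus a constant.
\item[(P2)] If $v\tau$ is true and $z\notin B_\tau$, then the gradient of $\frac12\|z\|^2+Q(w)+P_v$ has norm at least $1/(2\sqrt h)$. If $z\in B_\sigma$ for some $\sigma\ne\tau$, its norm is at least $19$.
\end{enumerate}
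Property (P1) is read off from \eqref{eq:U}, and it implies the second claim of (P2). For $\|z\|<\rho$, the first claim of (P2) is Lemma~\ref{lem:write}(b),(c) with $\phi=1$ and $t=0$. For $\|z\|\ge\rho$, it follows from $\|z+\nabla_zP_v\|\ge12$.

For $\omega\in\Sigma^j$ let $z_\omega=10\sum_{i\le j}\theta^{i-1}e_{\omega_i}$, and define
\[
F(z,w)=\tfrac12\|z\|^2+Q(w)+\sum_{j=0}^{J-1}\sum_{\omega\in\Sigma^j}\theta^{2j}P_\omega\Big(\frac{z-z_\omega}{\theta^j},\frac w{\theta^j}\Big).
\]
In the coordinate $(z-z_\omega)/\theta^j$, the terms of $\omega\sigma$ and of all its extensions are supported within distance $1/2$ of $10e_\sigma$. The balls $B_\sigma$ are disjoint. So the terms whose supports contain a given point form a chain of words. By (P1), all of them except possibly the last are locally affine and independent of $w$. In particular, $\|\nabla^2F\|\le1+C_2$.

Suppose that the leaf $(\tau_1,\dots,\tau_J)$ is selected, and write $z_j=z_{\tau_1\cdots\tau_j}$. Let $\Omega_0$ be the whole register, and let $\Omega_j=\{\|z-z_j\|\le\theta^{j-1}\}$ for $1\le j\le J$. These sets decrease with $j$ and contain $z_J$. By (P1) and \eqref{eq:sign}, for $z\in\Omega_j$ we have
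\begin{equation}\label{eq:local}
F=\text{const}_j+\tfrac12\|z-z_j\|^2+Q(w)+E_j,\qquad|E_j|\le C\theta^{2j},\quad\|\nabla E_j\|\le C\theta^j.
\end{equation}
Here $E_j$ collects the terms of $\tau_1\cdots\tau_j$ and its extensions, and $E_J=0$.

Fix $(z,w)$, and let $j$ be the largest index with $z\in\Omega_j$. If $j=J$, then \eqref{eq:local} and $\nabla^2Q\succeq I/n$ give $F(z,w)-F(z_J,0)\le\frac n2\|\nabla F\|^2$. In this region the gradient vanishes only at $(z_J,0)$.

Let $j<J$. Then $\zeta=(z-z_j)/\theta^j$ lies outside $B_{\tau_{j+1}}$. The proper extensions of $\tau_1\cdots\tau_j$ contribute only if $\zeta$ lies in a false ball. In that case their gradients add up to at most $\theta^jC_2\theta/(1-\theta)\le\theta^j$ in norm. By (P2),
\begin{equation}\label{eq:gradLB}
\|\nabla F(z,w)\|\ge\frac{\theta^j}{2\sqrt h}.
\end{equation}
From \eqref{eq:local} we also get $\|z-z_j\|\le\|\nabla F\|+C\theta^j$.

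It remains to bound $Q(w)$. For the given $z$, at most one term of the sum depends on $w$, and its word has length $j'\ge j$. So, up to a constant, $F(z,\cdot)$ equals
\[
\frac{\theta^{2j'}}h\Big(Q+\phi W_v+\sum_\sigma\gamma_\sigma o_\sigma\Big)\Big(\frac{\sqrt h\,w}{\theta^{j'}}\Big)
\]
for some node $v$, some $\phi\in[0,1]$ and some $|\gamma_\sigma|\le\Psi h$. If no term depends on $w$, take $j'=j$ and $\phi=\gamma_\sigma=0$. Inequality \eqref{eq:M3} now gives $Q(w)\le C(\theta^{2j}+h\|\nabla F\|^2)$. Apply \eqref{eq:local} at $(z,w)$ and at $(z_J,0)$, and then use \eqref{eq:gradLB}:
\[
F(z,w)-F(z_J,0)\le\tfrac12\|z-z_j\|^2+Q(w)+C\theta^{2j}\le Ch\,\|\nabla F(z,w)\|^2.
\]
The function $F$ is a bounded perturbation of a positive definite quadratic form, so it has a minimizer. Its only critical point is $(z_J,0)$. This point is therefore the unique minimizer, and the last display is the PL inequality.

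Finally, $\|z_J\|\le10/(1-\theta)\le11$. Distinct balls $B_\sigma$ are more than $11$ apart, so different leaves give minimizers more than $11\theta^{J-1}$ apart. The total dimension is at most $Ch\log M$. Add $\frac12\|\cdot\|^2$ on the remaining coordinates of $\R^d$, and replace $F(x)$ by $F(11x)/(121(1+C_2))$. The resulting family has all the properties stated in Lemma~\ref{lem:hard}.\qed

\end{document}
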